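# Global Tracking for Online Bayesian Calibration with Logarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Recursive Projected Calibration (BRPC), introduced by Xu and Park, follows a changing system with a particle filter for the simulator parameter and a Gaussian filter for the model discrepancy. Its main tracking theorem requires a contraction condition and takes the residuals produced by the particle filter as given. We remove both restrictions. For arbitrary residuals, we compute the exact worst-case regret of the discrepancy filter without contraction, and find the optimal constant when contraction holds. Our main result then bounds the joint parameter and discrepancy error of the finite-particle algorithm. The calibration loss may have spurious local minima, and the particles may start anywhere. For drift of size $\nu$ per batch and a sufficiently long horizon $T$, $O(\log T)$ particles give mean squared error $O((\nu\log T)^{2/3})$. For any fixed $\epsilon>0$, $O(T^\epsilon)$ particles give the minimax rate $\nu^{2/3}$. A restart mixture extends these rates to abrupt changes.

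## 1 Introduction

Bayesian calibration describes a physical response as a simulator output plus a discrepancy [1]. Projected calibration separates the two terms by defining the parameter as the best $L^2$ fit of the simulator [2]. Xu and Park [3] proposed BRPC to track both terms as the system evolves. At each batch, it updates a cloud of parameter particles and passes the resulting residuals to a Gaussian discrepancy filter.

The main theorem of [3] compares the fitting loss of the discrepancy filter with that of a reference path. It has two restrictions. First, it assumes that the forecast precisions satisfy a uniform contraction condition, which fails over long horizons for a random-walk discrepancy. Second, it conditions on the residuals, so it does not show that either component approaches its true value. A local result [3, Theorem 2] couples the two filters, but it assumes that the particle update contracts and has an $N^{-1/2}$ error floor for $N$ particles. Xu and Park leave global joint consistency open.

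The difficulty is that accurate tracking requires small random-walk steps. The particle filter then forgets slowly, and Monte Carlo errors can accumulate over many batches. We control them with a Lyapunov function that includes the effective sample size (ESS). Each resampling raises the ESS by a fixed factor, and this gain offsets the error that the resampling introduces.

**Contributions.**
**(i) Sharp tracking without contraction.** Theorem 1 gives the exact worst-case regret of the discrepancy filter. It implies the bound of [3] and identifies the best coefficient of its variation term.
**(ii) Global joint tracking.** Theorem 2, our main result, bounds the estimation error of both components with no stability assumption on either filter. Under gradual drift it gives the minimax rate, with a particle count that does not grow as the drift and the step size shrink.
**(iii) Abrupt changes.** Theorem 3 shows that, with a restart mixture, a jump of any size costs no more in order than the initial transient.

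## 2 Related Work

**Worst-case analysis of Gaussian filters.** Deterministic bounds for Kalman filters and online ridge regression are classical [4, 5, 6]. Our analysis of the discrepancy filter uses the same innovations factorization. The explicit inequality in Theorem 1(a) also follows from the least-squares identities in [4, 6]. We add the exact worst case and the optimal coefficient. Recent dynamic-regret bounds cover mixable, exp-concave and kernel regression losses [7, 8, 9]. They concern other algorithms and do not address the particle update of BRPC.

**Particle filters with artificial dynamics.** For a static target, Gerber and Douc [10] prove consistency of the infinite-particle filter and report finite-particle rates only empirically. Chen et al. [11] treat state-space models, with a particle error $C_t/\sqrt N$ whose growth in $t$ is unknown. Gerber and Heine [12] obtain nearly optimal static rates with a different algorithm. Whiteley, Lee and Heine [13] show that controlling the ESS gives time-uniform accuracy under a uniform mixing condition, which degenerates as the steps shrink. To our knowledge, no earlier work gives a minimax tracking rate for the finite random-walk particle filter on a nonconvex loss.

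**Tempering and restarts.** Lemma 1 is a form of the central condition for misspecified models [14]. The restart mixture follows Bayesian online change-point detection [15], and its analysis is the fixed-share argument [16].

## 3 Problem Setup

At time $t$ we observe $K$ inputs $X_t$ and responses $Y_t=\zeta_t(X_t)+\epsilon_t$. Write $\|\cdot\|_2$ for the $L^2$ norm under the design distribution $F_X$, and $\pi(f)=\int f\,d\pi$. Given a simulator $y_s$, the targets are
$$
\theta_t^\star=\arg\min_{\theta\in\Theta}\|\zeta_t-y_s(\cdot,\theta)\|_2^2,\qquad 
\delta_t^\star=\zeta_t-y_s(\cdot,\theta_t^\star).
$$
Put $\rho_t(\theta)=\|\theta-\theta_t^\star\|^2$.

**Parameter filter.** Start from any equally weighted cloud $\pi_0$ of $N$ points in $\Theta$, and fix $\tau\in(0,1)$. Batch $t$ is processed in three steps.

1. Add independent $\mathcal N(0,s_t^2I)$ noise to each particle and project onto $\Theta$. This gives $\bar\pi_t$.
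2. Multiply the weights by $\exp(-\eta_\theta\mathcal L_t)$, where $\mathcal L_t(\theta)=\|Y_t-y_s(X_t,\theta)\|^2/(2\sigma^2)$, and normalize. This gives $\tilde\pi_t$.
3. If $\mathrm{ESS}=1/\sum_i(w^{(i)})^2<\tau N$, apply multinomial, stratified or residual resampling. Otherwise keep the cloud. This gives $\pi_t$.

The shared residual used in the main experiments of [3] is
$$
r_t=Y_t-\pi_t\big(y_s(X_t,\cdot)\big).\tag{1}
$$

**Discrepancy filter.** Let $\ell_t(u)=\frac12\|r_t-G_tu\|^2_{R_t^{-1}}$. From $(m_0,C_0)$, the filter computes
$$
\begin{aligned}
a_t&=A_tm_{t-1},& P_t&=A_tC_{t-1}A_t^\top+Q_t,\qquad M_t=P_t^{-1},\\
m_t&=\arg\min_u\big\{\eta_\delta\ell_t(u)+\tfrac12\|u-a_t\|_{M_t}^2\big\},\quad& C_t^{-1}&=M_t+\eta_\delta G_t^\top R_t^{-1}G_t .
\end{aligned}
$$
Here $Q_t\succeq0$, $P_t\succ0$ and $P_0=C_0$. For a reference sequence $v_0,\dots,v_T$, put
$$
\Delta_t=v_t-A_tv_{t-1},\qquad \mathrm{Reg}(v)=2\eta_\delta\sum_{t=1}^T\{\ell_t(m_t)-\ell_t(v_t)\}.
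$$
Theorem 1 of [3] assumes that, for some $\gamma\in[0,1)$,
$$
A_t^\top M_tA_t\preceq\gamma M_{t-1}\quad\text{for all }t,\tag{2}
$$
and concludes that
$$
\mathrm{Reg}(v)\le\|v_0-m_0\|_{M_0}^2+\frac1{1-\gamma}\sum_{t=1}^T\|\Delta_t\|^2_{M_t}.\tag{3}
$$
For a random-walk discrepancy, (2) forces the forecast variance at a retained support point to grow geometrically. That variance grows at most linearly, so no $\gamma<1$ works for all horizons.

## 4 Tracking Guarantees for BRPC

### 4.1 Tracking for arbitrary residuals

Let $\tilde G_t=\sqrt{\eta_\delta}R_t^{-1/2}G_t$. Let $\mathcal K$ be the covariance of $(\tilde G_tu_t)_{t=1}^T$ under the prior $u_0\sim\mathcal N(m_0,C_0)$, $u_t\mid u_{t-1}\sim\mathcal N(A_tu_{t-1},Q_t)$. Factor
$$
I+\mathcal K=LDL^\top,\tag{4}
$$
with $L$ unit block lower triangular and $D$ block diagonal. Put $z=(\tilde G_t(v_t-A_t\cdots A_1m_0))_{t=1}^T$. For singular $H\succeq0$, the notation $\|z\|^2_{H^{-1}}$ means $z^\top H^\dagger z$ on the range of $H$ and $+\infty$ elsewhere.

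**Theorem 1 (Sharp tracking of the discrepancy mean).**

*(a) For every reference sequence, without assuming (2),*
$$
\sup_{r_1,\dots,r_T}\mathrm{Reg}(v)=\|z\|^2_{(LD^2L^\top-I)^{-1}}
\le\|v_0-m_0\|^2_{M_0}+\sum_{t=1}^T\|\Delta_t\|^2_{Q_t^{-1}}.
$$

*(b) If (2) holds, then $Q_t^{-1}\preceq M_t/(1-\gamma)$, so (a) implies (3). Moreover,*
$$
\mathrm{Reg}(v)\le\sqrt\gamma\,\|v_0-m_0\|^2_{M_0}+\frac1{2(1-\sqrt\gamma)}\sum_{t=1}^T\|\Delta_t\|^2_{M_t}.
$$
*For every $\gamma\in[0,1)$, the coefficient of the sum is the smallest possible.*

The proof is in Appendix A.

### 4.2 Global joint tracking

We now let the residuals be those in (1) and measure the error against the true targets.

**Assumption 1 (Sampling and identifiability).**

(i) The inputs are i.i.d. from $F_X$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the inputs. The functions $\zeta_t$ are deterministic.

(ii) The set $\Theta\subset\mathbb R^{d}$ is compact and convex, scaled to have diameter at most 1. We have $|\zeta_t|,|y_s|\le B$, and $y_s(x,\cdot)$ is $L_\theta$-Lipschitz for every $x$.

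(iii) There are constants $0<\mu_-\le\mu_+$ such that, for all $t$ and $\theta$,
$$
\mu_-\rho_t(\theta)\le\|\zeta_t-y_s(\cdot,\theta)\|_2^2-\|\delta_t^\star\|_2^2\le\mu_+\rho_t(\theta).
$$

Condition (iii) requires a well-separated global minimizer. It allows any number of other local minima.

For the discrepancy we use the random-walk model of [3]. Thus $\delta_0\sim\mathcal{GP}(0,k)$, the increments are independent $\mathcal{GP}(0,q_\delta k)$ with $q_\delta>0$, and $R_t=\sigma^2I$. Let $\hat\delta_t$ be the tempered posterior mean function after batch $t-1$, clipped to $[-2B,2B]$. The expanding-support filter computes this mean exactly. A fixed support with deterministic interpolation corresponds to a kernel of finite rank.

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space $\mathcal H_k$. In this model, $\mathcal K$ has entries $\eta_\delta\sigma^{-2}(1+q_\delta\min(t,t'))\,k(x_{t,i},x_{t',i'})$. Define
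$$
\Gamma_T=\mathbb E\log\det(I+\mathcal K),\qquad
\mathcal E_t=\mathbb E\big[\bar\pi_t(\rho_t)+\pi_t(\rho_t)+\|\hat\delta_t-\delta_t^\star\|_2^2\big].
$$
The parameter terms measure the error of the whole cloud, so they also bound the squared error of its mean.

**Theorem 2 (Global joint tracking).** *Under Assumption 1 there are constants $\eta_0>0$ and $\kappa_0\ge1$ with the following property. Fix $\kappa\ge\kappa_0$. Choose $p\ge1$ and memory lengths with $\kappa\le n_t\le n_{t+1}\le n_t+1$, and run BRPC with*
$$
\eta_\theta=\eta_0/p,\qquad s_t^2=\kappa/(\eta_\theta n_t^2).
$$
*Take any deterministic references $\vartheta_1,\dots,\vartheta_T\in\Theta$ and $f_0,\dots,f_T\in\mathcal H_k$. With $\vartheta_{T+1}=\vartheta_T$, put*
$$
\alpha_t=\frac p{n_t}+\|\vartheta_t-\theta_t^\star\|^2+n_t^2\|\vartheta_{t+1}-\vartheta_t\|^2,\qquad
\Lambda=\max_{t\le T}\frac{n_t\alpha_t}p+\frac{n_1}p\,\pi_0(\|\cdot-\vartheta_1\|^2).
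$$
*If $N\ge Cp\,e^{C\Lambda}T^{4/p}$, then*
$$
\sum_{t=1}^T\mathcal E_t\le C\Big[p\Lambda+\sum_{t=1}^T\alpha_t+\sum_{t=1}^T\|f_t-\delta_t^\star\|_2^2+\|f_0\|_k^2+\frac1{q_\delta}\sum_{t=1}^T\|f_t-f_{t-1}\|_k^2+\Gamma_T\Big].\tag{5}
$$
*The constant $C$ depends only on the constants in Assumption 1 and on $K,\tau,\kappa,\eta_\delta$.*

*Interpretation.* Like (3), the bound charges for initialization and for the squared variation of a reference path. Unlike (3), it controls the distance to the true targets and accounts for the error in the residuals. It has no $N^{-1/2}$ term. The quantity $\Lambda$ compares the movement of the target during one memory length with the width of the cloud. It stays bounded under gradual drift, either with a constant step and a warm start or with an initially decreasing step and an arbitrary start. The proof is in Appendix B.

### 4.3 Rates under gradual drift

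Suppose that $k(x,x')=\sum_j\lambda_j\varphi_j(x)\varphi_j(x')$, with $\varphi_j$ orthonormal in $L^2(F_X)$ and $\sum_j\sqrt{\lambda_j}<\infty$. Constants may now also depend on this sum. Put $\mathcal I_T=\sum_j\log(1+T\lambda_j)$. This is always $O(\sqrt T)$, and it is $O(\log T)$ for a kernel of finite rank.

**Corollary 1 (Gradual drift).** *Let Assumption 1 hold, let $\|\delta_t^\star\|_k\le B$, and suppose that, for some $\nu\in(0,1]$,*
$$
\|\theta_{t+1}^\star-\theta_t^\star\|\le\nu,\qquad\|\delta_{t+1}^\star-\delta_t^\star\|_k\le\nu.\tag{6}
$$
*Take $q_\delta=\nu^{4/3}$ and $n_t=\min\{\kappa p+t-1,\ \kappa p^{1/3}\nu^{-2/3}\}$. For every initial cloud with $N\ge CpT^{4/p}$,*
$$
\frac1T\sum_{t=1}^T\mathcal E_t\le C\Big[(p\nu)^{2/3}+\frac{p\log(2T)+\mathcal I_T}T\Big].
$$

The choice $p=\log T$ needs only $O(\log T)$ particles. A fixed $p\ge4/\epsilon$ needs $O(T^\epsilon)$ particles and gives the rate $\nu^{2/3}$ once $T\nu^{2/3}\ge\log(2T)+\mathcal I_T$. In particular, the time-averaged joint error tends to zero from any initialization as $T\to\infty$ and $\nu\to0$. The usual lower bound for Lipschitz regression shows that this rate is optimal.

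**Proposition 1 (Lower bound).** *There are a simulator, a design and a rank-one kernel with the following property. For $\nu\in(0,1]$ and $T\ge4\nu^{-2/3}$, every estimator has worst-case time-averaged mean squared error at least $c\nu^{2/3}$ over the systems in Corollary 1. This holds separately for $\theta^\star$ and for $\delta^\star$, with $c=c(K,\sigma)>0$.*

Both proofs are in Appendix C.

## 5 Restart Mechanism for Abrupt Changes

At each batch $e\le T$, start an expert that runs BRPC as in Corollary 1, with its own clock. Write $\bar\pi_t^e$ and $\hat\delta_t^e$ for its forecasts. Define
$$
\mathcal L_t^+(\theta,f)=\mathcal L_t(\theta)+\frac{\|Y_t-y_s(X_t,\theta)-f(X_t)\|^2}{2\sigma^2},\qquad
\mathsf p_{e,t}=\bar\pi_t^e\big(\exp\{-\eta_0\mathcal L_t^+(\cdot,\hat\delta_t^e)\}\big).
$$
Starting from $w_{1,1}=1$, update the expert weights by
$$
\mathsf p_t=\sum_{e\le t}w_{e,t}\mathsf p_{e,t},\qquad
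w_{e,t+1}=\Big(1-\frac1T\Big)\frac{w_{e,t}\mathsf p_{e,t}}{\mathsf p_t},\qquad w_{t+1,t+1}=\frac1T.
$$
This rule differs from the restart rules of [3]. It keeps every expert, and its evidence includes the projected loss, so an adaptive discrepancy cannot hide a wrong parameter.

**Theorem 3 (Mixed nonstationarity).** *Let $T\ge2$. Suppose the hypotheses of Corollary 1 hold, except that (6) may fail at $S$ unknown times. Then*
$$
\frac1T\sum_{t=1}^T\mathbb E\sum_{e\le t}w_{e,t}\big[\bar\pi_t^e(\rho_t)+\|\hat\delta_t^e-\delta_t^\star\|_2^2\big]
\le C\Big[(p\nu)^{2/3}+(S+1)\frac{p\log(2T)+\mathcal I_T}T\Big].
$$

The proof is in Appendix C.

## 6 Conclusion

The tracking guarantee for BRPC needs neither a contraction condition nor an assumption that the parameter estimates are accurate. With suitable tempering and step sizes, the finite-particle algorithm tracks both projected targets globally at the minimax rate. Logarithmically many particles suffice at the cost of a factor $(\log T)^{2/3}$. Appendix D lists the cases that remain open.

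## References

[1] M. C. Kennedy and A. O'Hagan. Bayesian calibration of computer models. *JRSS B*, 2001.

[2] R. Tuo and C. F. J. Wu. Efficient calibration for imperfect computer models. *Ann. Statist.*, 2015.

[3] Y. Xu and C. Park. Online Bayesian calibration under gradual and abrupt system changes. arXiv:2605.06612.

[4] T. Kailath, A. H. Sayed and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[5] B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Trans. Automat. Control*, 2001.

[6] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390.

[7] Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.

[8] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

[9] D. B. Rokhlin and G. A. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021.

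[10] M. Gerber and R. Douc. A global stochastic optimization particle filter algorithm. arXiv:2007.04803.

[11] Y. Chen, M. Gerber, C. Andrieu and R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

[12] M. Gerber and K. Heine. Online inference with multi-modal likelihood functions. *Ann. Statist.*, 2021.

[13] N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 2016.

[14] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[15] R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742.

[16] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[18] M. Seeger, S. Kakade and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory*, 2008.

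[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

**Appendix organization.** Appendices A and B prove Theorems 1 and 2. Appendix C proves the rates, the lower bound and the restart guarantee. Appendix D discusses limitations. The constant $C$ may change from line to line.

## A Proof of Theorem 1

**Part (a).** Put $y_t=\sqrt{\eta_\delta}R_t^{-1/2}r_t-\tilde G_tA_t\cdots A_1m_0$. The recursion is the Kalman filter with observation matrices $\tilde G_t$ and unit noise. By uniqueness of (4), its innovations are the blocks $\iota_t$ of $L^{-1}y$, with covariances $D_t=I+\tilde G_tP_t\tilde G_t^\top\succeq I$. The whitened residual after the update is
$$
\iota_t-\tilde G_tP_t\tilde G_t^\top D_t^{-1}\iota_t=D_t^{-1}\iota_t .
$$
Let $H=LD^2L^\top-I$, so that $H\succeq\mathcal K\succeq0$. Then
$$
\mathrm{Reg}(v)=\|D^{-1}L^{-1}y\|^2-\|y-z\|^2=y^\top(I+H)^{-1}y-\|y-z\|^2 .
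$$
For scalars with $h>0$, we have $\sup_y\{y^2/(1+h)-(y-z)^2\}=z^2/h$. For $h=0$, the supremum is $0$ if $z=0$ and infinite otherwise. Diagonalizing $H$ proves the equality.

Let $\Phi$ map the standardized initial state and process noises to the centered vector $(\tilde G_tu_t)_t$, so that $\mathcal K=\Phi\Phi^\top$. If the last expression in (a) is finite, then $z=\Phi\omega$ for a vector $\omega$ whose squared norm equals that expression. Hence $zz^\top\preceq\|\omega\|^2\mathcal K\preceq\|\omega\|^2H$, which gives the inequality.

**Part (b).** Condition (2) says that $\|P_t^{-1/2}A_tP_{t-1}^{1/2}\|^2\le\gamma$, or equivalently $A_tP_{t-1}A_t^\top\preceq\gamma P_t$. Since $C_{t-1}\preceq P_{t-1}$, we get $Q_t\succeq(1-\gamma)P_t$.

Let $d_t=v_t-m_t$ and $x_t=\|d_t\|_{M_t}$. Expand $\ell_t$ at $m_t$ and use $\eta_\delta\nabla\ell_t(m_t)=-M_t(m_t-a_t)$. This gives
$$
2\eta_\delta\{\ell_t(m_t)-\ell_t(v_t)\}=2\langle\Delta_t+A_td_{t-1}-d_t,\,d_t\rangle_{M_t}-\|\tilde G_td_t\|^2.\tag{7}
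$$
By (2), the right side is at most
$$
2\|\Delta_t\|_{M_t}x_t+\sqrt\gamma\,(x_{t-1}^2+x_t^2)-2x_t^2
\le\sqrt\gamma\,(x_{t-1}^2-x_t^2)+\frac{\|\Delta_t\|_{M_t}^2}{2(1-\sqrt\gamma)}.
$$
Summing over $t$ proves the bound.

For optimality, take a scalar system with $\eta_\delta=R_t=C_0=1$, $A_t=\sqrt\gamma$, $G_t=g>0$ and $Q_t=1-\gamma C_{t-1}$. Then $P_t=1$ and (2) holds. Let $v_0=m_0$ and $\Delta_t=2(1-\sqrt\gamma)$. Since $m_t$ is a nonconstant affine function of $r_t$, we can choose the residuals so that $d_t=1$ for all $t\ge1$. For $t\ge2$, (7) then equals $2(1-\sqrt\gamma)-g^2$. Letting $T\to\infty$ and then $g\to0$ gives $\mathrm{Reg}(v)/\sum_t\Delta_t^2\to1/\{2(1-\sqrt\gamma)\}$. ∎

## B Proof of Theorem 2

### B.1 Two lemmas

Let $Z_t(\theta)=\mathcal L_t(\theta)-\mathcal L_t(\theta_t^\star)$. For use in Theorem 3, also let $Z_t^+(\theta,f)=\mathcal L_t^+(\theta,f)-\mathcal L_t^+(\theta_t^\star,\delta_t^\star)$ and $\rho_t^+(\theta,f)=\rho_t(\theta)+\|f-\delta_t^\star\|_2^2$.

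**Lemma 1 (Exponential moments).** *There are constants $\eta_0\in(0,1/4]$ and $0<c_-\le1\le c_+$ such that, for $0\le\lambda\le4\eta_0$ and $\theta\in\Theta$,*
$$
\mathbb Ee^{-\lambda Z_t(\theta)}\le1-c_-\lambda\rho_t(\theta),\qquad
\mathbb Ee^{\lambda Z_t(\theta)}\le1+c_+\lambda\rho_t(\theta).
$$
*The same bounds hold for $(Z_t^+,\rho_t^+)$ whenever $|f|\le2B$.*

*Proof.* Write $(Z,\rho)$ for either pair. Let $\chi_1=y_s(\cdot,\theta)-y_s(\cdot,\theta_t^\star)$. Let $\chi_2=0$ in the first case and $\chi_2=\chi_1+f-\delta_t^\star=y_s(\cdot,\theta)+f-\zeta_t$ in the second. Then $|\chi_1|\le\min\{2B,L_\theta\rho_t(\theta)^{1/2}\}$ and $|\chi_2|\le4B$.

By Assumption 1(iii), $\mathbb EZ$ is within constant factors of $\rho_t(\theta)+\|\chi_2\|_2^2$. By the Lipschitz bound on $\chi_1$, it is therefore within constant factors of $\rho$. Factoring the differences of squares gives
$$
|Z|\le\Xi_t\max_{i\le K}(|\chi_1|+|\chi_2|)(x_{t,i}),\qquad\Xi_t=\sigma^{-2}\sum_{i\le K}(2B+|\epsilon_{t,i}|).\tag{8}
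$$
The variable $\Xi_t$ is independent of the inputs and has all exponential moments. Hence
$$
\mathbb E[Z^2e^{|Z|}]\le2K(\|\chi_1\|_2^2+\|\chi_2\|_2^2)\,\mathbb E[\Xi_t^2e^{6B\Xi_t}]\le C\rho.
$$
Apply $e^u\le1+u+u^2e^{|u|}/2$ with $u=\pm\lambda Z$, and take $\eta_0$ small. ∎

**Lemma 2 (Negative moments).** *If $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$, then $\mathbb Ee^{-pV}\le(\mathbb Ee^V)^{-p}e^{p^2\varsigma^2}$ for all $p\ge1$.*

*Proof.* Taking $\lambda=1$ gives $\mathbb EV\ge\log\mathbb Ee^V-\varsigma^2/2$. Substitute this into the bound for $\lambda=-p$, and use $p\le p^2$. ∎

We use two standard cases of the hypothesis of Lemma 2 [17, Chapters 5 and 6].

- If $V$ is a function of at most $N$ independent variables, each of which changes it by at most $c$, then $\varsigma^2=Nc^2/4$ works.
- If $V$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\varsigma^2=c^2$ works.

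### B.2 The parameter filter

Write $\eta=\eta_\theta$, so that $p\eta=\eta_0$. Set $\kappa_0=12c_++3$, $h_t^2=1/(\eta n_t)$, $\beta_t=\|\vartheta_t-\theta_t^\star\|^2$, $\vartheta_0=\vartheta_1$ and $n_{T+1}=n_T$. Then $s_t^2/h_t^2=\kappa/n_t\le1$. Define a narrow and a slightly wider test function by
$$
\phi_t(\theta)=\exp\Big(-\frac{\|\theta-\vartheta_t\|^2}{2h_t^2}\Big),\qquad
\psi_t(\theta)=\exp\Big(-\frac{\|\theta-\vartheta_t\|^2}{2h_{t+1}^2+s_{t+1}^2}\Big).
$$
Their exponents satisfy
$$
\frac1{2h_t^2}-\frac1{2h_{t+1}^2+s_{t+1}^2}
=\eta\Big[\frac{n_t-n_{t+1}}2+\frac{\kappa}{2(2+\kappa/n_{t+1})}\Big]\ge\eta\Big(\frac\kappa6-\frac12\Big)\ge2c_+\eta .
$$
Since $\rho_t(\theta)\le2\|\theta-\vartheta_t\|^2+2\beta_t$, it follows that
$$
\phi_t/\psi_t\le\exp(-c_+\eta\rho_t+2c_+\eta\beta_t).\tag{9}
$$

Let $\varepsilon\in(0,1]$, to be chosen in Step 4, and suppose that
$$
N\varepsilon^2\ge p\max\{1/\tau,\ 1/\log(1/\tau)\}.\tag{10}
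$$
No constant below depends on $\varepsilon$. For a weighted cloud $\pi$, define the Lyapunov function
$$
W(\pi,\phi)=-\log\big(\pi(\phi)+\varepsilon\big)+\frac14\log\frac N{\mathrm{ESS}(\pi)}.
$$
We follow it through one cycle of the filter:
$$
W_t=W(\bar\pi_t,\phi_t),\qquad W_t'=W(\tilde\pi_t,\psi_t),\qquad W_t''=W(\pi_t,\psi_t).
$$
These variables are bounded and are at least $-\log2$. Put $\Psi_t=\bar\pi_t(\phi_t)+\varepsilon$. Let $\mathbb E_t$ condition on the history through the move at time $t$, before batch $t$ is seen.

**Step 1: reweighting.** Let $g=e^{-\eta Z_t}$. Let $\pi'$ be the probability measure on the particles of $\bar\pi_t$ with weights proportional to $(w^{(i)})^2$. With $J=\bar\pi_t(g(\psi_t+\varepsilon))/\Psi_t$, we have
$$
\tilde\pi_t(\psi_t)+\varepsilon=\frac{J\Psi_t}{\bar\pi_t(g)},\qquad
\frac{\mathrm{ESS}(\bar\pi_t)}{\mathrm{ESS}(\tilde\pi_t)}=\frac{\pi'(g^2)}{\bar\pi_t(g)^2}.
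$$
Therefore
$$
e^{W_t'-W_t}=J^{-1}\,\bar\pi_t(g)^{1/2}\,\pi'(g^2)^{1/4}.\tag{11}
$$
By Jensen's inequality and Lemma 1,
$$
\mathbb E_t\big[\bar\pi_t(g)^p\big]\le e^{-c_-p\eta\bar\pi_t(\rho_t)},\qquad\mathbb E_t\big[\pi'(g^2)^p\big]\le1 .
$$
The quantity $J$ integrates $g\psi_t/\phi_t$ against $\phi_t\bar\pi_t/\Psi_t$ and $g$ against $\varepsilon\bar\pi_t/\Psi_t$. These two measures have total mass one. Convexity of $x^{-4p}$, Lemma 1 and (9) therefore give
$$
\begin{aligned}
\mathbb E_tJ^{-4p}&\le\frac{\bar\pi_t(\phi_t)}{\Psi_t}e^{8c_+p\eta\beta_t}+\frac\varepsilon{\Psi_t}\big(1+4c_+p\eta\bar\pi_t(\rho_t)\big)\\
&\le\exp\Big\{4c_+p\eta\Big(2\beta_t+\frac\varepsilon{\Psi_t}\bar\pi_t(\rho_t)\Big)\Big\}.
\end{aligned}
$$
Apply Hölder's inequality with exponents $(4,2,4)$ to the $p$th power of (11). On the event $\Psi_t\ge4c_+\varepsilon/c_-$, we obtain
$$
\mathbb E_te^{pW_t'}\le\exp\Big\{p\Big[W_t-\frac{c_-\eta}4\bar\pi_t(\rho_t)+2c_+\eta\beta_t\Big]\Big\}.\tag{12}
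$$

**Step 2: resampling.** Condition on the history through reweighting. If no resampling occurs, then $W_t''=W_t'$. Otherwise $W_t''=-V$, where $V=\log(\pi_t(\psi_t)+\varepsilon)$.

Each of the three resampling schemes is unbiased and uses at most $N$ independent draws. One draw determines one particle, so it changes $V$ by at most $1/(N\varepsilon)$. Lemma 2 and (10) give
$$
\mathbb Ee^{pW_t''}\le(\tilde\pi_t(\psi_t)+\varepsilon)^{-p}e^{p^2/(4N\varepsilon^2)}
\le(\tilde\pi_t(\psi_t)+\varepsilon)^{-p}\tau^{-p/4}\le e^{pW_t'}.\tag{13}
$$
The last inequality holds because resampling occurs only when $N/\mathrm{ESS}(\tilde\pi_t)>1/\tau$.

**Step 3: moving.** Condition on the history through $\pi_t$, and let $V=\log(\bar\pi_{t+1}(\phi_{t+1})+\varepsilon)$. The move leaves the weights unchanged, and $\sum_i(w^{(i)})^2\le1/(\tau N)$. The function $\phi_{t+1}$ is $h_{t+1}^{-1}$-Lipschitz, and projection is 1-Lipschitz. By Cauchy–Schwarz, $V$ is a Lipschitz function of the standardized increments, with squared Lipschitz constant at most
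$$
\frac{s_{t+1}^2}{h_{t+1}^2\tau N\varepsilon^2}\le\frac\kappa{p\,n_{t+1}}.
$$
Projection does not increase the distance to $\vartheta_{t+1}\in\Theta$. By Gaussian integration, a particle starting at $\theta$ therefore has expected $\phi_{t+1}$-value at least
$$
\Big(1+\frac\kappa{n_{t+1}}\Big)^{-d/2}\exp\Big(-\frac{\|\theta-\vartheta_{t+1}\|^2}{2h_{t+1}^2+2s_{t+1}^2}\Big)
\ge\psi_t(\theta)\exp\Big(-\frac{d\kappa}{2n_{t+1}}-\frac{\|\vartheta_{t+1}-\vartheta_t\|^2}{s_{t+1}^2}\Big).
$$
Here we used $\|x+y\|^2/(a+b)\le\|x\|^2/a+\|y\|^2/b$. The last exponential factor is at most one, so $\mathbb Ee^V$ is at least that factor times $\pi_t(\psi_t)+\varepsilon$. Lemma 2 gives
$$
\mathbb Ee^{pW_{t+1}}\le\exp\Big\{p\Big[W_t''+\frac{(d+2)\kappa}{2n_{t+1}}+\frac{\eta n_{t+1}^2}\kappa\|\vartheta_{t+1}-\vartheta_t\|^2\Big]\Big\}.\tag{14}
$$
This also holds for $t=0$. Jensen's inequality gives $W_0''\le\frac12\eta n_1\pi_0(\|\cdot-\vartheta_1\|^2)\le\Lambda$. Since $\Lambda\ge1$,
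$$
\mathbb Ee^{pW_1}\le e^{pC\Lambda}.\tag{15}
$$

**Step 4: the cloud keeps mass near the target.** Let $\Omega_t$ be the event that $\Psi_u\ge4c_+\varepsilon/c_-$ for all $1\le u\le t$. Combine (12)–(14), using $n_t\le n_{t+1}\le2n_t$. On $\Omega_t$,
$$
\mathbb E_te^{pW_{t+1}}\le\exp\Big\{p\Big[W_t-\frac{c_-\eta}4\bar\pi_t(\rho_t)+C\eta\alpha_t\Big]\Big\}.\tag{16}
$$
By definition, $\eta_0\le\eta n_t\alpha_t\le\eta_0\Lambda$. Jensen's inequality and $\mathrm{ESS}(\bar\pi_t)\ge\tau N$ give
$$
W_t\le\eta n_t\big(\bar\pi_t(\rho_t)+\beta_t\big)+\tfrac14\log(1/\tau)\le\eta n_t\big(\bar\pi_t(\rho_t)+C\alpha_t\big).
$$
The bracket in (16) is therefore at most $(1-c_-/(4n_t))W_t+C\Lambda/n_t$.

Put $x_t=\mathbb E[\mathbf 1_{\Omega_{t-1}}e^{pW_t}]$, where $\Omega_0$ is the sure event. Since $\Omega_t\subseteq\Omega_{t-1}$, concavity gives
$$
x_{t+1}\le e^{pC\Lambda/n_t}\,x_t^{\,1-c_-/(4n_t)}.
$$
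By (15) and induction, $x_t\le e^{pC_\star\Lambda}$ for all $t\le T$, where $C_\star>0$ does not depend on $\varepsilon$. Now choose
$$
\varepsilon=\frac{c_-}{4c_+}\,e^{-C_\star\Lambda}\,T^{-2/p}.
$$
The hypothesis on $N$ implies (10). On $\Omega_{t-1}\setminus\Omega_t$ we have $e^{W_t}\ge1/\Psi_t>e^{C_\star\Lambda}T^{2/p}$. By Markov's inequality, this event has probability at most $T^{-2}$. Hence $\mathbb P(\Omega_T^c)\le1/T$.

**Step 5: summation.** By (16) and Jensen's inequality, on $\Omega_t$,
$$
\frac{c_-\eta}4\bar\pi_t(\rho_t)\le W_t-\mathbb E_tW_{t+1}+C\eta\alpha_t .
$$
The events $\Omega_t$ decrease, so $\sum_{t\le T}\mathbf 1_{\Omega_t}(W_t-W_{t+1})$ telescopes and is at most $W_1+\log2$. By (15), $\mathbb EW_1\le C\Lambda$. Since $\rho_t\le1$, the events $\Omega_t^c$ contribute at most $T\,\mathbb P(\Omega_T^c)\le1$ to the expected total error. Thus $\sum_t\mathbb E\bar\pi_t(\rho_t)\le C(p\Lambda+\sum_t\alpha_t)$.

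Finally, (8) gives $\tilde\pi_t(\rho_t)\le e^{4B\eta\Xi_t}\bar\pi_t(\rho_t)$, where $\Xi_t$ is independent of $\bar\pi_t$. Resampling is unbiased, so
$$
\sum_{t=1}^T\mathbb E\big[\bar\pi_t(\rho_t)+\pi_t(\rho_t)\big]\le C\Big(p\Lambda+\sum_{t=1}^T\alpha_t\Big).\tag{17}
$$

### B.3 The discrepancy filter

Let $c=\sqrt{\eta_\delta}/\sigma$, $y_t=cr_t$ and $z_t=cf_t(X_t)$. Stacking the batches, (1) gives $y=z+c\epsilon+b$, where
$$
b_t=c\big[(\delta_t^\star-f_t)(X_t)+y_s(X_t,\theta_t^\star)-\pi_t(y_s(X_t,\cdot))\big].
$$
By the Lipschitz assumption,
$$
\mathbb E\|b\|^2\le2c^2K\sum_t\big(\|f_t-\delta_t^\star\|_2^2+L_\theta^2\,\mathbb E\pi_t(\rho_t)\big).\tag{18}
$$
The vector $b$ depends on the noise, so we bound its effect by an operator norm.

Define $\Phi:\mathcal H_k^{T+1}\to\mathbb R^{KT}$ by $(\Phi\omega)_t=c\,(\omega_0+\sqrt{q_\delta}\sum_{u=1}^t\omega_u)(X_t)$. Then $\mathcal K=\Phi\Phi^*$, and $z=\Phi\omega$ for a vector with
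$$
\|\omega\|^2=\mathcal V:=\|f_0\|_k^2+q_\delta^{-1}\sum_t\|f_t-f_{t-1}\|_k^2 .
$$
Use the factorization (4) and put $U=D^{-1/2}L^{-1}$. Since $U^\top U=(I+\mathcal K)^{-1}$, we have $\|U\|\le1$ and $\|Uz\|^2\le\mathcal V$. The whitened, unclipped forecasts are $\hat y=y-L^{-1}y$, so
$$
D^{-1/2}(\hat y-z)=-Uz+(D^{-1/2}-U)(c\epsilon+b).
$$
Since $D\succeq I$, we have $\|D^{-1/2}-U\|\le2$. The diagonal blocks of $U$ are $D_t^{-1/2}$, so
$$
\|D^{-1/2}-U\|_F^2=\|U\|_F^2-\operatorname{tr}D^{-1}\le\operatorname{tr}(I-D^{-1})\le\log\det D=\log\det(I+\mathcal K).
$$
These matrices depend only on the inputs, which are independent of $\epsilon$. Therefore
$$
\mathbb E\|D^{-1/2}(\hat y-z)\|^2\le3\big(\mathcal V+\eta_\delta\Gamma_T+4\,\mathbb E\|b\|^2\big).\tag{19}
$$

Since $|\delta_t^\star|\le2B$, clipping cannot increase the error. On a batch with $\|D_t\|\le2$,
$$
\|(\hat\delta_t-\delta_t^\star)(X_t)\|^2\le4c^{-2}\|D_t^{-1/2}(\hat y_t-z_t)\|^2+2\|(f_t-\delta_t^\star)(X_t)\|^2 .
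$$
There are at most $\log\det D/\log2$ other batches, and each contributes at most $16B^2K$. Because $\hat\delta_t$ is independent of $X_t$, the left side has expectation $K\,\mathbb E\|\hat\delta_t-\delta_t^\star\|_2^2$. Summing over $t$ and applying (17)–(19) proves (5). ∎

## C Rates and Restart Proofs

### C.1 Proof of Corollary 1

Take $\vartheta_t=\theta_t^\star$, $f_t=\delta_t^\star$ and $f_0=f_1$. Since $n_t^3\nu^2\le\kappa^3p$, we have $\alpha_t\le(1+\kappa^3)p/n_t$. Since $n_1\le\kappa p$, it follows that $\Lambda\le1+\kappa+\kappa^3$ for every initial cloud. Also,
$$
\sum_{t\le T}\frac p{n_t}\le p(1+\log T)+T(p\nu)^{2/3},\qquad\mathcal V\le B^2+T\nu^{2/3}.
$$

We bound $\Gamma_T$ by concavity of the log-determinant, as in [18]. Let $\mathbf T$ have entries $1+q_\delta\min(t,t')$. Truncate the kernel to its first $J$ terms. Then $\mathcal K=\Phi_J\Phi_J^\top$, where row $(t,i)$ of $\Phi_J$ is $c\,(\mathbf T^{1/2})_{t,\cdot}\otimes(\sqrt{\lambda_j}\varphi_j(x_{t,i}))_{j\le J}$. We have $\mathbb E\Phi_J^\top\Phi_J=c^2K\,\mathbf T\otimes\operatorname{diag}(\lambda_j)$. Jensen's inequality and monotone convergence in $J$ give
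$$
\Gamma_T\le\sum_j\log\det(I+c^2K\lambda_j\mathbf T).
$$
For $x>0$, the rank-one determinant formula gives
$$
\det(I+x\mathbf T)\le(1+xT)\det\big(I+xq_\delta[\min(t,t')]\big).
$$
The last determinant equals $\prod_t(1+\mathsf P_t)$, where the scalar Kalman variances satisfy $\mathsf P_1=xq_\delta$ and $\mathsf P_{t+1}=\mathsf P_t/(1+\mathsf P_t)+xq_\delta$. They are bounded by the positive fixed point $\mathsf P$, for which
$$
\log(1+\mathsf P)\le\frac{\mathsf P}{\sqrt{1+\mathsf P}}=\sqrt{xq_\delta}.
$$
Hence $\Gamma_T\le C(\mathcal I_T+T\sqrt{q_\delta}\sum_j\sqrt{\lambda_j})$. Substituting these bounds into (5) proves the corollary. ∎

### C.2 Proof of Proposition 1

Let $\Theta=[-\frac12,\frac12]$, let $x$ be uniform on $\{-1,1\}$, and take $y_s(x,\theta)=\theta$ and $k(x,x')=xx'$. Consider $\zeta_t(x)=\theta_t+u_tx$ with $|\theta_t|,|u_t|\le\frac12$. Its targets are $\theta_t^\star=\theta_t$ and $\delta_t^\star(x)=u_tx$. Assumption 1 holds with $B=L_\theta=\mu_\pm=1$.

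Put $m=\lceil\nu^{-2/3}\rceil$, so that $1\le\nu^2m^3\le8$. The horizon contains $\lfloor T/(2m)\rfloor\ge T/(4m)$ disjoint blocks of length $2m$. On each block, let $\theta_t$ follow the tent $\pm\frac\nu4\min(j,2m-j)$, $j=1,\dots,2m$, with its own sign. Set $\theta_t=0$ elsewhere and $u_t=0$ throughout.

These paths stay in $\Theta$ and satisfy (6). Each tent has squared Euclidean norm between $1/48$ and $1$. The Kullback–Leibler divergence between data laws that differ in one sign is thus at most $2K/\sigma^2$. Assouad's lemma [19, Theorem 2.12] shows that, in the worst case, any rule misidentifies in expectation a fraction of the signs bounded below in terms of $K/\sigma^2$. Apply this to the rule that selects the tent nearest to the estimate. Each wrong sign costs at least $1/48$ in squared error, so the total risk is at least $cT\nu^{2/3}$. Exchanging the roles of $\theta_t$ and $u_t$ gives the bound for $\delta^\star$. ∎

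### C.3 Proof of Theorem 3

Multiplying all evidences at time $t$ by a common factor leaves the weights unchanged. We may therefore replace $\mathcal L_t^+$ by $Z_t^+$. Write $\mathcal R_{e,t}=\bar\pi_t^e(\rho_t^+(\cdot,\hat\delta_t^e))$. The weights and forecasts are independent of batch $t$. Conditioning on them, Lemma 1 and Jensen's inequality give
$$
\mathbb E[-\log\mathsf p_t]\ge c_-\eta_0\,\mathbb E\sum_ew_{e,t}\mathcal R_{e,t},\qquad
\mathbb E[-\log\mathsf p_{e,t}]\le c_+\eta_0\,\mathbb E\mathcal R_{e,t}.\tag{20}
$$

Split the horizon into at most $S+1$ segments on which (6) holds. On a segment $[e,t']$, the weight recursion gives
$$
1\ge\frac{w_{e,t'}\mathsf p_{e,t'}}{\mathsf p_{t'}}=w_{e,e}\Big(1-\frac1T\Big)^{t'-e}\prod_{t=e}^{t'}\frac{\mathsf p_{e,t}}{\mathsf p_t}.
$$
Hence $\sum_{t=e}^{t'}\log(\mathsf p_{e,t}/\mathsf p_t)\le1+\log T$. By (20), the expected total error of the mixture on this segment is at most $C(\sum_{t=e}^{t'}\mathbb E\mathcal R_{e,t}+1+\log T)$. Apply Corollary 1 to expert $e$ over the segment, and sum over the segments. ∎

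## D Limitations and Scope

Theorem 1 holds for every residual sequence, so it covers both shared and particle-specific discrepancy states. Theorems 2 and 3 bound time-averaged expected error. They assume the shared residual, an i.i.d. design and quadratic identifiability, and they do not cover systematic resampling or an arbitrary tempering level.

The tuning uses a drift bound and the constants in Assumption 1, and it differs from the tuning in the experiments of [3]. The constant in the particle requirement is conservative and depends exponentially on the dimension and on the conditioning of the problem. The restart mixture keeps up to $T$ experts; pruning and hard resets are not analyzed.
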